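# Convexity and Characterization of Reliable State Sets for Multiple-Antenna Slow Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which sets of states one codebook, or one common randomness (CR) protocol, can be reliable over a multiple-input multiple-output (MIMO) slow fading channel with additive white Gaussian noise and state information at the receiver. A state $\mathbf g$ is described by its matrix signal-to-noise ratio (SNR) $A=\mathbf g^H\mathbf g/\sigma^2$. First, we prove for every finite codebook that one minus the maximal error probability of the best decoder is log-concave in $A$. The matrices $A$ at which this error is at most $\theta$ therefore form a convex set, for every block-length and every $\theta$. Second, we characterize the closed sets on which a code sequence of positive rate can be reliable while failing everywhere else. They are the convex, upward closed sets on which one input covariance supports the rate. For CR rates above the rate available without communication, we give the corresponding characterization, in which convexity is no longer required. As an application, we show that the strong simplex conjecture, which is false for the average error, holds for the maximal error. This yields the exact minimum outage probability of $M$ codewords on $N_T$ transmit antennas at block-length at least $N_T(M-1)$.

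## I. Introduction

Over a slow fading channel, the sender fixes a codebook without knowing the state. The codebook works for some states and fails for others, and the outage capacity [3], [4] is the best rate for which the failure set has probability at most $\eta$. Ezzine, Wiese, Deppe and Boche [1], [2] studied this quantity for MIMO channels with arbitrary state distribution. They also carried it over to the CR generation model of Ahlswede and Csiszár [5].

Their direct proof uses one structural property of the set of reliable states: a codebook that works for a degraded version of a channel also works for the channel itself. We ask what else is true of this set. Suppose, for instance, that a codebook works when two parallel channels have SNRs $(a,0)$, and also when they have SNRs $(0,a)$. Must it work at $(a/2,a/2)$? Degradedness does not compare these states, and time-sharing is unavailable because the codebook is fixed.

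Inner bounds on the reliable regions of particular code ensembles were obtained in [6]. Convexity and log-concavity of error rates were studied in [7]–[9], as functions of a scalar parameter. The mutual information of a fixed input is concave in the matrix SNR [10], [11]. However, passing from it to the error probability through Fano's inequality loses a factor equal to the logarithm of the code size. We know of no earlier convexity result for the error probability of an arbitrary codebook in several SNR parameters.

Our first contribution is an interpolation inequality that holds message by message, for every finite codebook and without any symmetry assumption. It shows that, under the maximal error criterion with optimal decoding, the reliable set is convex in $A$. The proof compares second derivatives in the manner of Brascamp and Lieb [16]. It relies on Cordero-Erausquin's variance inequality [15] for matrix weights that are log-concave in the sense of Raufi [14]. The new step is to find such a weight in the decoding problem, and to identify its curvature with the second variation of the decoding performance.

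Our second contribution is a characterization of the closed sets that occur as asymptotic reliable sets, both for codes of positive rate and for CR protocols that exceed the rate available without communication. The two answers differ exactly by convexity.

The inequality also bears on signal design. Mulgund [12] recently proved the weak simplex conjecture, which concerns signals of equal energy. Under fading, the received energies are in general unequal. The corresponding statement for an average energy constraint, the strong simplex conjecture, was disproved by Steiner [13] for the average error. We prove it for the maximal error.

*Paper Outline:* Section II contains the model and the results. Sections III, IV and V prove Theorems 1, 2 and 3. Section VI proves the auxiliary inequality on which they rest. Section VII treats the application to short codes, and Section VIII concludes.

*Notation:* $\mathcal P$ is the cone of positive semi-definite Hermitian $N_T\times N_T$ matrices, $\preceq$ is the semi-definite order, and $\|\cdot\|$ is the operator norm. For $P>0$, we let $\mathcal Q_P=\{Q\in\mathcal P:\operatorname{tr}Q\le P\}$. A set $\mathcal D\subseteq\mathcal P$ is an *upper set* if $\mathcal D+\mathcal P\subseteq\mathcal D$. We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-one vector, and $\partial_u$ for the derivative in the constant direction $u$. The base of $\log$ is 2, and $\ln$ is the natural logarithm.

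## II. System Model, Definitions and Results

### A. System Model

The channel $W_{\mathbf g}$ is given by
$$\boldsymbol z_i=\mathbf g\boldsymbol t_i+\boldsymbol\xi_i,\qquad i=1,\dots,n,$$
with $\mathbf g\in\mathbb C^{N_R\times N_T}$ and i.i.d. noise $\boldsymbol\xi_i\sim\mathcal N_{\mathbb C}(0,\sigma^2I)$. Only the receiver knows $\mathbf g$. An input $\mathbf t\in\mathbb C^{N_T\times n}$ meets the power constraint if $\operatorname{tr}(\mathbf t\mathbf t^H)\le nP$. We put
$$A=\mathbf g^H\mathbf g/\sigma^2,\qquad f(A,Q)=\log\det(I+AQ).$$

If $\mathbf g^H\mathbf g\preceq\mathbf g'^H\mathbf g'$, then $\mathbf g=C\mathbf g'$ for a contraction $C$. Thus $W_{\mathbf g}$ can be simulated from $W_{\mathbf g'}$ by applying $C$ and adding noise. The optimal error probabilities below therefore depend only on $A$ and are non-increasing in $A$. (Lemma 1 shows that randomizing a decoder does not help.) Since an encoder does not depend on $N_R$, we regard these probabilities as functions on all of $\mathcal P$. For $N_R<N_T$, one restricts them to matrices of rank at most $N_R$.

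For CR generation, Terminals $A$ and $B$ observe the components $X^n$ and $Y^n$ of a finite memoryless source $P_{XY}$, independent of the noise. Terminal $A$ computes $K=\Phi(X^n)$ and sends $\Lambda(X^n)$, which must meet the power constraint. Terminal $B$ computes an estimate $L$ of $K$ from $Y^n$, the channel output and $\mathbf g$. We write
$$C_{CR}(R)=\max\{I(U;X):\ U-X-Y\text{ is a Markov chain},\ I(U;X)-I(U;Y)\le R\}.$$
This continuous, non-decreasing function is the CR capacity with a noiseless link of rate $R$ [5].

### B. Definitions and Main Results

**Definition 1.** A *codebook* is a list $\mathcal C=(\mathbf t_1,\dots,\mathbf t_M)$ of inputs, not necessarily distinct. A vector $p\in[0,1]^M$ is *attainable at $A$* if there are disjoint decoding regions $D_\ell$, which may depend on $\mathbf g$, with $W_{\mathbf g}(D_\ell|\mathbf t_\ell)\ge p_\ell$ for all $\ell$. We denote by $e(\mathcal C,A)$ the smallest maximal error probability of a decoder. We denote by $\bar e_\pi(\mathcal C,A)$ the smallest average error probability under the prior $\pi$.

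**Theorem 1.** *Let $\mathcal C$ be any codebook, let $A_1,\dots,A_k\in\mathcal P$, and let $\lambda_1,\dots,\lambda_k>0$ sum to one. Suppose that $A\succeq\sum_i\lambda_iA_i$. If $p^{(i)}$ is attainable at $A_i$ for each $i$, then the vector*
$$p_\ell=\prod_{i=1}^k\big(p^{(i)}_\ell\big)^{\lambda_i},\qquad \ell\in[M],$$
*is attainable at $A$. Consequently:*

1. *$A\mapsto\ln(1-e(\mathcal C,A))$ is concave, and $\{A:e(\mathcal C,A)\le\theta\}$ is a closed convex upper set for every $\theta$.*
2. *For every prior $\pi$,*
$$\bar e_\pi(\mathcal C,A)\le\sum_{i=1}^k\bar e_\pi(\mathcal C,A_i).\tag{1}$$

**Corollary 1.1.** *Let a binary linear code of length $N$ be sent with antipodal signaling over $N$ parallel Gaussian channels with SNRs $a_1,\dots,a_N$. The probability of correct maximum-likelihood decoding is log-concave in $(a_1,\dots,a_N)$. If the permutation group of the code is transitive, as for cyclic and Reed–Muller codes, then equal SNRs maximize this probability for a given sum $\sum_ia_i$.*

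**Definition 2.** A sequence of codebooks $\mathcal C_n$ of block-length $n$, all meeting the power constraint, has *threshold set* $\mathcal D\subseteq\mathcal P$ if
$$\sup_{A\in\mathcal D}e(\mathcal C_n,A)\to0\qquad\text{and}\qquad e(\mathcal C_n,A)\to1\ \text{ for every }A\notin\mathcal D.$$
For a sequence of CR protocols $(\Phi,\Lambda)$, the definition is the same with $e$ replaced by $d_n(A)$, the smallest value of $\mathbb P[K\ne L]$ that Terminal $B$ can obtain at $A$.

**Theorem 2.** *Let $R>0$, and let $\mathcal D\subseteq\mathcal P$ be non-empty and closed. There is a sequence of codebooks with $\liminf\frac1n\log|\mathcal C_n|\ge R$ and threshold set $\mathcal D$ if and only if $\mathcal D$ is a convex upper set and some $Q\in\mathcal Q_P$ satisfies $f(A,Q)\ge R$ for all $A\in\mathcal D$.*

We call a CR protocol *determined* if its channel input is a function of $K$. The protocol constructed in [1] is of this kind.

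**Theorem 3.** *Let $H>C_{CR}(0)$, and let $\mathcal D\subseteq\mathcal P$ be non-empty and closed.*

1. *There is a sequence of CR protocols with $\liminf\frac1nH(K)\ge H$ and threshold set $\mathcal D$ if and only if $\mathcal D$ is an upper set and some $Q\in\mathcal Q_P$ satisfies $C_{CR}(f(A,Q))\ge H$ for all $A\in\mathcal D$.*
2. *The protocols can be chosen determined if and only if, in addition, $\mathcal D$ is convex.*

**Remark 1.** Let $N_T=2$ and $C_{CR}(0)<H\le H(X)$. For large $a$, the non-convex set $\{A:\max(A_{11},A_{22})\ge a\}$ satisfies the condition in part 1. So the question in the introduction has a positive answer for codebooks and a negative one for CR protocols.

### C. Auxiliary Result

For a real positive semi-definite $M\times M$ matrix $\Sigma$ and $\pi\in(0,\infty)^M$, define
$$V(\Sigma,\pi)=\mathbb E\max_{\ell}\pi_\ell\exp\big(\zeta_\ell-\tfrac12\Sigma_{\ell\ell}\big),\qquad\zeta\sim\mathcal N(0,\Sigma),$$
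and
$$\mathcal S(\Sigma)=\{p\in[0,1]^M:\ \pi^Tp\le V(\Sigma,\pi)\text{ for all }\pi\in(0,\infty)^M\}.$$

**Theorem 4.** *Let $\Sigma_1,\dots,\Sigma_k$ be real positive semi-definite matrices, let $\lambda_i>0$ sum to one, and let $\Sigma\succeq\sum_i\lambda_i\Sigma_i$. If $p^{(i)}\in\mathcal S(\Sigma_i)$ for each $i$, then the entrywise product $\prod_i(p^{(i)})^{\lambda_i}$ belongs to $\mathcal S(\Sigma)$.*

## III. Proof of Theorem 1

We first give $\mathcal S(\Sigma)$ its operational meaning.

**Lemma 1.** *Let signals $x_1,\dots,x_M\in\mathbb R^d$, $d\ge1$, with Gram matrix $\Sigma$ be observed in standard Gaussian noise. The set of attainable vectors is $\mathcal S(\Sigma)$, whether or not decoders may randomize.*

*Proof.* For finitely many non-atomic probability measures $\mu_\ell$, the vectors $(\mu_\ell(D_\ell))_\ell$ obtained from measurable partitions form a compact convex set, and randomized partitions give the same set [17]. The likelihood ratio of signal $\ell$ against pure noise is $\exp(x_\ell^Tz-|x_\ell|^2/2)$. Hence the maximum of $\pi^Tp$ over this set, achieved by the maximum a posteriori rule, equals $V(\Sigma,\pi)$.

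A point that is not dominated by a member of the set is strictly separated from it by a non-negative vector $\pi$. After a small perturbation, $\pi$ is positive. ∎

Regard $x_\ell=\sqrt2\,\mathbf g\mathbf t_\ell/\sigma$ as a real vector. With this scaling the noise is standard, and the Gram matrix is
$$\Sigma(A)_{\ell\ell'}=2\operatorname{Re}\operatorname{tr}(\mathbf t_\ell^HA\,\mathbf t_{\ell'}).\tag{2}$$
The map $A\mapsto\Sigma(A)$ is linear and preserves the semi-definite order. The main assertion of Theorem 1 thus follows from Lemma 1 and Theorem 4.

For statement 1, take $p^{(i)}=(1-e(\mathcal C,A_i))\mathbf 1$. Closedness holds because $e(\mathcal C,A)\le\theta$ is equivalent to
$$V(\Sigma(A),\pi)\ge(1-\theta)\pi^T\mathbf 1\quad\text{for all }\pi,$$
and $V$ is continuous.

For statement 2, let $p^{(i)}$ come from an optimal decoder for $\pi$ at $A_i$. Then
$$1-p_\ell\le1-\min_ip_\ell^{(i)}\le\sum_i\big(1-p_\ell^{(i)}\big),$$
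and averaging over $\ell$ gives (1). This proves Theorem 1.

For Corollary 1.1, take $n=1$, $N_T=N$ and $A=\operatorname{diag}(a_1,\dots,a_N)$. By linearity of the code, maximum-likelihood decoding with uniform tie-breaking has the same error for all codewords. It also minimizes the average error, so its error is $e(\mathcal C,A)$. This gives log-concavity. Averaging the SNR profile over a transitive permutation group of the code gives the constant profile, and the second claim follows.

## IV. Proof of Theorem 2

### A. Direct Proof

We concatenate a long code that carries the rate with a short tail that shapes the threshold set.

**Lemma 2.** *For $Q\in\mathcal Q_P$ and $R>0$, there are codebooks $\mathcal B_n$ meeting the power constraint with $\frac1n\log|\mathcal B_n|\ge R-o(1)$ and*
$$\sup\{e(\mathcal B_n,A):f(A,Q)\ge R\}\to0.$$

*Proof.* We use the compound channel coding theorem ([18]; see [1, Thm. 3 and Sec. V] for the complex case). It states that, for compact $\mathcal K\subset\mathcal P$ and $Q'\in\mathcal Q_P$, every rate below $\min_{\mathcal K}f(\cdot,Q')$ is achievable with maximal error tending to zero uniformly on $\mathcal K$. Unbounded states are handled by truncation, as in [1].

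Fix $\epsilon\in(0,1)$ and let $Q'=(1-\epsilon)Q+\epsilon PI/N_T$. Then
$$f(A,Q')\ge(1-\epsilon)f(A,Q),\qquad f(A,Q')\ge\log(1+\epsilon P\|A\|/N_T).$$
Choose $a$ with $\log(1+\epsilon Pa/N_T)\ge R$, and set
$$\mathcal K=\{A:\|A\|\le a,\ f(A,Q')\ge(1-\epsilon)R\}.$$
Every $A$ with $f(A,Q)\ge R$ dominates $\min(1,a/\|A\|)A$, which lies in $\mathcal K$. Apply the coding theorem to $\mathcal K$, and let $\epsilon$ and the rate gap tend to zero slowly. ∎

The tail uses classical orthogonal signaling. For large $n$, put
$$m=\lfloor\sqrt n\rfloor,\quad\rho=(\ln m)^{1/4},\quad r=\lceil\rho\rceil,\quad\mu=\sqrt{2\ln m}+2\rho,\quad\epsilon_n=re^{-\rho^2/4}.$$
Note that $\rho\to\infty$ and $\rho\epsilon_n\to0$.

For $B\in\mathcal P$, a *$B$-block* consists of $rm$ slots of $N_T$ channel uses each. It sends $(s,j)\in[r]\times[m]$ by placing the matrix $(\mu/\sqrt2)B^{1/2}$ in slot $(s,j)$ and zero elsewhere.

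**Lemma 3.**

1. *If $\operatorname{tr}(AB)\ge1$, then $(s,j)$ can be decoded with maximal error at most $\epsilon_n$.*
2. *Let $\operatorname{tr}(AB)\le c<1$, and let $n$ be large enough in terms of $c$. If $j$ is uniform, then for every $s$ the output is within total variation distance $\epsilon_n$ of pure noise.*

*Proof.* By (2), the received signals are orthogonal with norm $\nu=\mu\sqrt{\operatorname{tr}(AB)}$. A sufficient statistic consists of $rm$ independent standard normal variables, with $\nu$ added to the one indexed by $(s,j)$.

For part 1, look for a unique variable above $\sqrt{2\ln m}+\rho$. The error is at most
$$\tfrac12e^{-\rho^2/2}+\tfrac12rm\,e^{-(\sqrt{2\ln m}+\rho)^2/2}\le\epsilon_n.$$

For part 2, we have $\nu+\rho\le\sqrt{2\ln m}$ for large $n$. The likelihood ratio against pure noise is
$$T=\frac1m\sum_{j=1}^me^{\nu N_j-\nu^2/2},$$
where the $N_j$ are i.i.d. standard normal under pure noise. Let $T'$ retain only the terms with $N_j\le\nu+\rho$. Then
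$$\mathbb E(T-T')=\mathbb P[N_1>\rho]\le\tfrac12e^{-\rho^2/2}.$$
Each truncated term has mean at most one and is bounded by $e^{\nu^2/2+\nu\rho}\le me^{-\rho^2/2}$. Hence $\operatorname{Var}T'\le e^{-\rho^2/2}$. It follows that $\frac12\mathbb E|T-1|\le e^{-\rho^2/4}\le\epsilon_n$. ∎

Let $n_1=\lceil n^{3/4}\rceil$. Call a tail *admissible* if it consists of at most $\rho$ blocks whose matrices have total trace at most $\rho$. Its length and energy are $o(n_1)$. For large $n$, it can therefore be padded with zeros to length $n_1$, and it then meets the power constraint.

Now let $\mathcal D$ and $Q$ be as in Theorem 2. Each $A_0\in\mathcal P\setminus\mathcal D$ can be separated from $\mathcal D$: there are a Hermitian $B$ and a real $b$ with
$$\operatorname{tr}(A_0B)<b\le\operatorname{tr}(AB)\quad\text{for all }A\in\mathcal D.$$
Since $\mathcal D$ is an upper set, $B\succeq0$. Hence $b>0$, and we may scale to $b=1$. Countably many of the resulting open half-spaces cover $\mathcal P\setminus\mathcal D$, so
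$$\mathcal D=\bigcap_{k\ge1}\{A\in\mathcal P:\operatorname{tr}(AB_k)\ge1\}.\tag{3}$$

Let $k_n\to\infty$ so slowly that the tail made of one $B_k$-block for each $k\le k_n$ is admissible. Let $\mathcal C_n$ be the product of $\mathcal B_{n-n_1}$ and these blocks. A message thus consists of a message of $\mathcal B_{n-n_1}$ and pairs $(s_k,j_k)$, $k\le k_n$.

The rate is at least $R-o(1)$. On $\mathcal D$, the error is at most that of $\mathcal B_{n-n_1}$ plus $\rho\epsilon_n$, which tends to zero uniformly.

If $A\notin\mathcal D$, fix $k$ with $\operatorname{tr}(AB_k)<1$ and choose the message uniformly. The output outside block $k$ is independent of $(s_k,j_k)$ and of the noise in that block. By Lemma 3, for large $n$ no decoder finds $s_k$ with probability above $1/r+\epsilon_n$. Thus $e(\mathcal C_n,A)\to1$, which completes the direct proof.

**Remark 2.** Convexity fails for the average error. Take the union of a $\operatorname{diag}(1,0)$-block and a $\operatorname{diag}(0,1)$-block on disjoint time intervals, with the uniform prior. By Lemma 3, the average error is at most $\frac12+o(1)$ at $A=\operatorname{diag}(1,0)$ and at $A=\operatorname{diag}(0,1)$. It tends to one at their midpoint. So (1) is asymptotically tight for $k=2$.

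### B. Converse Proof

A threshold set equals $\{A:e(\mathcal C_n,A)\to0\}$. By Theorem 1, this is a convex upper set.

Let
$$Q_n=\frac1{n|\mathcal C_n|}\sum_\ell\mathbf t_\ell\mathbf t_\ell^H\in\mathcal Q_P.$$
Fano's inequality and the Gaussian bound on mutual information give
$$(1-e(\mathcal C_n,A))\log|\mathcal C_n|\le1+nf(A,Q_n).$$
Along a subsequence, $Q_n$ converges to some $Q\in\mathcal Q_P$. Hence $f(A,Q)\ge R$ for every $A\in\mathcal D$. This completes the proof of Theorem 2.

## V. Proof of Theorem 3

### A. Direct Proof

Let $R=\inf_{A\in\mathcal D}f(A,Q)$. By continuity, $C_{CR}(R)\ge H>C_{CR}(0)$. In particular, $R>0$ and $H(X|Y)>0$.

On the first $n-n_1$ source symbols, we use the scheme of [5, Thm. 4.1] and send its message with $\mathcal B_{n-n_1}$. This produces a variable $K_0$ with $H(K_0)\ge n(H-o(1))$, which Terminal $B$ recovers with error tending to zero uniformly on $\mathcal D$. We append the message to $K_0$, so that this part of the channel input is a function of $K_0$.

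The last $n_1$ source symbols supply the contents of the tail. We use privacy amplification [20, Ch. 17] in the following form. If $H(X|Y)>0$, then for any alphabet of size $2^{o(n_1)}$ there is a function $\Omega$ of $X^{n_1}$ such that $(\Omega,Y^{n_1})$ is within total variation distance $o(1)$ of a pair in which $\Omega$ is uniform and independent of $Y^{n_1}$.

An admissible tail carries at most $\rho\log(rm)=o(n_1)$ bits. We may therefore treat its contents as uniform and independent of $Y^n$ and $K_0$. This changes all error probabilities by $o(1)$, uniformly in the state and the decoder.

*Convex $\mathcal D$.* Use the tail built from (3), read its pairs from $\Omega$, and set $K=(K_0,\Omega)$. This protocol is determined. The estimates of Section IV-A show that its threshold set is $\mathcal D$.

*General $\mathcal D$.* Here we hide part of $K$ behind randomness that is excluded from $K$, as in wiretap coding [19].

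If $A\notin\mathcal D$, then $A+\delta I\notin\mathcal D$ for small $\delta>0$. Hence $\mathcal P\setminus\mathcal D$ is covered by the relatively open sets $\{A:A\prec C\}$ with $C\succ0$ and $C\notin\mathcal D$. These sets avoid $\mathcal D$, because $\mathcal D$ is an upper set. A countable subcover gives matrices $C_k\succ0$ with
$$\mathcal D=\{A\in\mathcal P:h_k(A)\ge1\text{ for all }k\},\qquad h_k(A)=\|C_k^{-1/2}AC_k^{-1/2}\|.$$

For each integer $q\ge1$, choose a finite set $\mathcal V_q$ of unit vectors such that every unit vector $u$ has some $v\in\mathcal V_q$ with $|u^Hv|^2\ge q/(q+1)$. Put
$$B_{k,v}=(1+1/q)\,C_k^{-1/2}vv^HC_k^{-1/2}.$$
Taking $u$ to be a top eigenvector of $C_k^{-1/2}AC_k^{-1/2}$, we obtain
$$h_k(A)\le\max_{v\in\mathcal V_q}\operatorname{tr}(AB_{k,v})\le(1+1/q)\,h_k(A).\tag{4}$$

Let $q=q_n\to\infty$ so slowly that the tail with one $B_{k,v}$-block for each $k\le q$ and $v\in\mathcal V_q$ is admissible. From $\Omega$, read independent uniform variables $S_k\in[r]$ and $J_{k,v}\in[m]$. Send $(S_k,J_{k,v})$ in block $(k,v)$, and set
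$$K=(K_0,S_1,\dots,S_q).$$

If $A\in\mathcal D$, then by (4) Terminal $B$ can select, for each $k$, a block with $\operatorname{tr}(AB_{k,v})\ge1$. It thus recovers all the $S_k$ with error at most $\rho\epsilon_n$.

If $A\notin\mathcal D$, fix $k$ with $h_k(A)<1$. By (4), there is $c<1$ such that $\operatorname{tr}(AB_{k,v})\le c$ for all $v$ and all large $n$. Given $S_k$, the outputs of the blocks $(k,v)$ are independent. By Lemma 3, they are jointly within distance $\rho\epsilon_n$ of pure noise. All other observations of Terminal $B$ are independent of $S_k$ and of these outputs. Therefore
$$d_n(A)\ge1-1/r-\rho\epsilon_n-o(1)\to1.$$
This completes the direct proof.

### B. Converse Proof

Since $d_n$ is non-increasing in $A$, the threshold set is an upper set.

Every function $K$ of $X^n$ satisfies
$$\tfrac1nH(K)\le C_{CR}\big(\tfrac1nH(K|Y^n)\big)$$
by the single-letterization in [5]; see also [1, Sec. IV-B]. Let $Q_n=\frac1n\mathbb E[\Lambda(X^n)\Lambda(X^n)^H]\in\mathcal Q_P$. As $K$ takes at most $|\mathcal X|^n$ values, Fano's inequality gives
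$$H(K|Y^n)\le nf(A,Q_n)+1+n\,d_n(A)\log|\mathcal X|.$$
Passing to a subsequence with $Q_n\to Q$ yields $C_{CR}(f(A,Q))\ge H$ on $\mathcal D$.

Finally, suppose that the protocol is determined. Its inputs then form a codebook $\mathcal C$ indexed by the values of $K$. Given $Y^n=y$, Terminal $B$ must decode this codebook under the prior $\pi_y=P_{K|Y^n=y}$. Thus
$$d_n(A)=\sum_yP_{Y^n}(y)\,\bar e_{\pi_y}(\mathcal C,A).$$
By (1), $d_n(A)\le d_n(A_1)+d_n(A_2)$ whenever $A$ lies on the segment between $A_1$ and $A_2$. Hence $\mathcal D$ is convex, and Theorem 3 is proved.

## VI. Proof of Theorem 4

For $w\in(0,\infty)^M$, define
$$F_w(\Sigma)=\inf_{\pi\in(0,\infty)^M}\Big[V(\Sigma,\pi)-\sum_\ell w_\ell\ln\pi_\ell\Big].$$
This is finite because $V(\Sigma,\pi)\ge\max_\ell\pi_\ell$. The main task is to show that $F_w$ is concave. We first treat a smooth version.

### A. Concavity for a Smoothed Maximum

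Fix $\beta>1$ and let
$$\psi(y)=\Big(\sum_{\ell=1}^Me^{\beta y_\ell}\Big)^{1/\beta},\qquad y\in\mathbb R^M.$$
Every partial derivative of $\psi$ is bounded by a constant multiple of $\psi$. This justifies all differentiations and Gaussian integrations by parts below.

For a real $M\times M$ matrix $\Delta$, write $\mathsf D_\Delta=\sum_{i,j}\Delta_{ij}\partial_i\partial_j$.

**Lemma 4.** *The Hessian $\nabla^2\psi$ is positive definite. For every $\Delta$ and at every point,*
$$\mathsf D_\Delta^2\psi\le(\nabla\mathsf D_\Delta\psi)^T(\nabla^2\psi)^{-1}(\nabla\mathsf D_\Delta\psi).\tag{5}$$

*Proof.* Given positive definiteness, the left side of (5) minus the right side equals $\min_u(\mathsf D_\Delta+\partial_u)^2\psi$. It suffices to find, at each point, one $u$ for which this expression is non-positive.

Fix $y$, and let $\gamma=1/\beta\in(0,1)$. Let $\langle\cdot\rangle$ denote the average under the probability vector proportional to $(e^{\beta y_\ell})_\ell$. Products and exponentials of vectors are taken entrywise. Then
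$$\psi(y+v/\beta)=\psi(y)\chi(v),\qquad\chi(v)=\langle e^v\rangle^\gamma,$$
so it is enough to treat $\chi$ at the origin.

We have $\chi(v+t\mathbf 1)=e^{\gamma t}\chi(v)$. Hence $\partial_{\mathbf 1}$ acts on $\chi$ and all its derivatives as multiplication by $\gamma$. For $\langle v\rangle=0$,
$$\chi(v)=1+\frac\gamma2\langle v^2\rangle+\frac\gamma6\langle v^3\rangle+\frac\gamma{24}\Big(\langle v^4\rangle-3(1-\gamma)\langle v^2\rangle^2\Big)+O(|v|^5).\tag{6}$$
The second derivative in direction $v+t\mathbf 1$ is thus $\gamma\langle v^2\rangle+\gamma^2t^2$, which proves positive definiteness.

By the spectral theorem on the subspace $\{\langle v\rangle=0\}$, we can write
$$\mathsf D_\Delta=\mathsf D+\partial_{\mathbf 1}\partial_{u'},\qquad\mathsf D=\sum_k\kappa_k\partial_{a_k}^2,$$
where $\langle a_k\rangle=0$ and $\langle a_ka_l\rangle=\delta_{kl}$. The term $\partial_{\mathbf 1}\partial_{u'}$ acts as $\partial_{\gamma u'}$ and can be absorbed into $u$.

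Put $b=\sum_k\kappa_ka_k^2$ and $\tau=\langle b\rangle=\sum_k\kappa_k$. Split $b=(b-\tau\mathbf 1)+\tau\mathbf 1$ and polarize (6). At the origin, this gives $\mathsf D\chi=\gamma\tau$ and
$$
\begin{aligned}
\mathsf D^2\chi&=\gamma\langle b^2\rangle-\gamma(1-\gamma)\Big(\tau^2+2\sum_k\kappa_k^2\Big),\\
\partial_b\mathsf D\chi=\partial_b^2\chi&=\gamma\big(\langle b^2\rangle-\tau^2\big)+\gamma^2\tau^2=\gamma\langle b^2\rangle-\gamma(1-\gamma)\tau^2.
\end{aligned}
$$
Therefore
$$(\mathsf D-\partial_b)^2\chi(0)=-2\gamma(1-\gamma)\sum_k\kappa_k^2\le0.\qquad∎$$

The next lemma is the Gaussian case of Cordero-Erausquin's inequality. Let $Z$ be a standard Gaussian vector in $\mathbb R^M$.

**Lemma 5** ([15, Thm. 4]). *Let $\Theta$ be a smooth map from $\mathbb R^M$ to the real positive definite $M\times M$ matrices, with $\mathbb E\|\Theta(Z)\|<\infty$. Suppose that, at every point and for all $v_1,\dots,v_M\in\mathbb R^M$,*
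$$\sum_{a,b}v_b^T(\partial_a\partial_b\Theta)v_a\le\Big(\sum_a(\partial_a\Theta)v_a\Big)^T\Theta^{-1}\Big(\sum_a(\partial_a\Theta)v_a\Big).\tag{7}$$
*If $\phi:\mathbb R^M\to\mathbb R^M$ is $C^1$, $\mathbb E[\phi^T\Theta\phi]<\infty$ and $\mathbb E[\Theta\phi]=0$, then*
$$\mathbb E[\phi^T\Theta\phi]\le\sum_a\mathbb E\big[(\partial_a\phi)^T\Theta\,\partial_a\phi\big],\tag{8}$$
*where all functions are evaluated at $Z$.*

Condition (7) is the N-log-concavity of [14], [15]. Multiplying $\Theta$ by the Gaussian density subtracts the identity from its curvature operator, so the cited theorem gives (8) with constant one.

**Lemma 6.** *For $w\in(0,\infty)^M$, the function*
$$J_\beta(\Sigma)=\min_{c\in\mathbb R^M}\big[\mathbb E\psi(c+\Sigma^{1/2}Z)-w^Tc\big]$$
*is concave on the positive definite matrices.*

*Proof.* Fix $\Sigma\succ0$ and a symmetric $\Delta$. For small $|t|$, let
$$\bar\psi(t,c)=\mathbb E\psi\big(c+(\Sigma+2t\Delta)^{1/2}Z\big).$$
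This function satisfies the heat equation $\partial_t\bar\psi=\mathsf D_\Delta\bar\psi$. Its Hessian in $c$ is positive definite, and $\bar\psi\ge\psi(c)\ge\frac1M\sum_\ell e^{c_\ell}$. Hence the minimum over $c$ is attained at a unique point, which depends smoothly on $t$.

Let $c$ be the minimizer at $t=0$. From now on, derivatives of $\bar\psi$ are taken in $c$ and evaluated at $(0,c)$. Put
$$u=-(\nabla^2\bar\psi)^{-1}\nabla\mathsf D_\Delta\bar\psi.$$
Implicit differentiation gives
$$\frac{d^2}{dt^2}J_\beta(\Sigma+2t\Delta)\Big|_{t=0}=\mathsf D_\Delta^2\bar\psi-(\nabla\mathsf D_\Delta\bar\psi)^T(\nabla^2\bar\psi)^{-1}\nabla\mathsf D_\Delta\bar\psi=(\mathsf D_\Delta+\partial_u)^2\bar\psi.\tag{9}$$

Let $X=\Sigma^{1/2}$ and $\Theta(z)=(\nabla^2\psi)(c+Xz)$. Given $v_1,\dots,v_M$, set $\Delta'_{ik}=\sum_a(v_a)_iX_{ka}$. By the chain rule,
$$\sum_a(\partial_a\Theta)v_a=\nabla\mathsf D_{\Delta'}\psi,\qquad\sum_{a,b}v_b^T(\partial_a\partial_b\Theta)v_a=\mathsf D_{\Delta'}^2\psi.$$
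Thus (7) follows from (5).

We apply Lemma 5 to $\phi(z)=Nz+u$ with $N=\Delta X^{-1}$, so that $NX^T=\Delta$. Gaussian integration by parts gives
$$
\begin{aligned}
\mathbb E[Z_a\Theta_{ij}]&=\sum_kX_{ka}\,\partial_i\partial_j\partial_k\bar\psi,\\
\mathbb E[Z_aZ_b\Theta_{ij}]&=\delta_{ab}\,\partial_i\partial_j\bar\psi+\sum_{k,l}X_{ka}X_{lb}\,\partial_i\partial_j\partial_k\partial_l\bar\psi.
\end{aligned}
$$
Consequently $\mathbb E[\Theta\phi]=\nabla\mathsf D_\Delta\bar\psi+(\nabla^2\bar\psi)u=0$, and
$$\mathbb E[\phi^T\Theta\phi]=\operatorname{tr}\big(N^T(\nabla^2\bar\psi)N\big)+(\mathsf D_\Delta+\partial_u)^2\bar\psi.$$
The right side of (8) is exactly $\operatorname{tr}(N^T(\nabla^2\bar\psi)N)$. Hence (9) is non-positive. ∎

### B. Extension to the Maximum and Completion of the Proof

Define $J_\infty$ as the infimum in Lemma 6 with $\max_\ell e^{y_\ell}$ in place of $\psi(y)$. We have
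$$\max_\ell e^{y_\ell}\le\psi(y)\le M^{1/\beta}\max_\ell e^{y_\ell}.$$
Shifting $c$ by a multiple of $\mathbf 1$ therefore gives
$$J_\infty\le J_\beta\le J_\infty+\frac{\ln M}{\beta}\sum_\ell w_\ell.$$
Letting $\beta\to\infty$ shows that $J_\infty$ is concave on the positive definite matrices. The substitution $c_\ell=\ln\pi_\ell-\Sigma_{\ell\ell}/2$ gives
$$F_w(\Sigma)=J_\infty(\Sigma)-\tfrac12\sum_\ell w_\ell\Sigma_{\ell\ell},$$
so the same is true of $F_w$.

Adding a positive semi-definite matrix to $\Sigma$ multiplies the terms in the definition of $V$ by factors of mean one that are independent of $\zeta$. By Jensen's inequality, $V$ and hence $F_w$ are non-decreasing in $\Sigma$. Since $V$ is continuous, exchanging two infima yields
$$F_w(\Sigma)=\lim_{\epsilon\downarrow0}F_w(\Sigma+\epsilon I).$$
Thus $F_w$ is concave and non-decreasing on the whole positive semi-definite cone.

Now let $p^{(i)}\in\mathcal S(\Sigma_i)$ and $p=\prod_i(p^{(i)})^{\lambda_i}$. Each set $\mathcal S(\cdot)$ is closed and convex and contains $\mathbf 1/M$. By approximation, we may therefore assume that all entries of the $p^{(i)}$ are positive. For every $w\in(0,\infty)^M$,
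$$F_w(\Sigma_i)\ge\inf_\pi\sum_\ell\big(\pi_\ell p^{(i)}_\ell-w_\ell\ln\pi_\ell\big)=\sum_\ell w_\ell\Big(1+\ln\frac{p_\ell^{(i)}}{w_\ell}\Big).$$
Concavity and monotonicity then give
$$F_w(\Sigma)\ge\sum_\ell w_\ell\Big(1+\ln\frac{p_\ell}{w_\ell}\Big).$$
Given $\pi\in(0,\infty)^M$, choose $w_\ell=\pi_\ell p_\ell$. We obtain
$$V(\Sigma,\pi)\ge F_w(\Sigma)+\sum_\ell w_\ell\ln\pi_\ell\ge\sum_\ell w_\ell=\pi^Tp.$$
Hence $p\in\mathcal S(\Sigma)$. This completes the proof of Theorem 4.

## VII. Application: Outage-Optimal Short Codes

### A. Definitions

Let $M\ge2$, and let $v_1,\dots,v_M\in\mathbb R^{M-1}$ be the unit vertices of a centered regular simplex. In standard Gaussian noise, the signals $\sqrt E\,v_\ell$ have optimal maximal error
$$\varepsilon_M(E)=\mathbb P\Big[N_1+\sqrt{ME/(M-1)}<\max_{2\le\ell\le M}N_\ell\Big],$$
where the $N_\ell$ are i.i.d. standard normal.

Let $\mathbf G$ have an arbitrary distribution, and put $\mathbf A=\mathbf G^H\mathbf G/\sigma^2$. As in [1], a codebook $\mathcal C$ is in outage when $e(\mathcal C,\mathbf A)>\theta$. Let $\eta^*(n,M,\theta)$ be the infimum of the outage probability over all codebooks of size $M$ and block-length $n$ that meet the power constraint.

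### B. Minimum Outage Probability

**Theorem 5.**

1. *Any $M$ signals in standard real Gaussian noise with average energy $E$ have maximal error at least $\varepsilon_M(E)$, under every decoder and in every dimension.*
2. *For every state distribution and every $\theta\in(0,1)$,*
$$\eta^*(n,M,\theta)\ge\inf_{Q\in\mathcal Q_P}\mathbb P\big[\varepsilon_M\big(2n\operatorname{tr}(\mathbf AQ)\big)>\theta\big],$$
*with equality if $n\ge N_T(M-1)$.*

*Proof.* For part 1, translate the signals so that they sum to zero. This preserves the error and changes the average energy to some $E'\le E$. The Gram matrix now has zero row sums and trace $ME'$. Its average over all $M!$ relabelings is therefore the Gram matrix of the signals $\sqrt{E'}\,v_\ell$.

If the maximal error is $e$, then $(1-e)\mathbf 1$ is attainable for every relabeling. By Theorem 4, it is attainable for the average. Hence $e\ge\varepsilon_M(E')\ge\varepsilon_M(E)$.

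For part 2, put $Q=\frac1{nM}\sum_\ell\mathbf t_\ell\mathbf t_\ell^H\in\mathcal Q_P$. By (2), the average received energy at $A$ is $2n\operatorname{tr}(AQ)$. Part 1 gives
$$e(\mathcal C,A)\ge\varepsilon_M\big(2n\operatorname{tr}(AQ)\big)\quad\text{for all }A,$$
which proves the lower bound.

If $n\ge N_T(M-1)$ and $Q\in\mathcal Q_P$, take $\mathbf t_\ell=\sqrt n\,(v_\ell^T\otimes Q^{1/2})$, padded with zeros. These codewords meet the power constraint. At every $A$, their Gram matrix has entries $2n\operatorname{tr}(AQ)\,v_\ell^Tv_{\ell'}$. They therefore attain the bound at all states simultaneously. ∎

## VIII. Conclusion

Under the maximal error criterion with optimal decoding, the reliable states of every finite codebook form a convex upper set in the matrix SNR. Among closed sets, this property and the mutual information bound are the only asymptotic restrictions at positive rates. For CR rates above $C_{CR}(0)$, convexity persists when the channel input is a function of the generated variable, and it can fail otherwise.

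We have not classified threshold sets that are not closed. It also remains open whether the logarithm in Theorem 1 can be replaced by the inverse of the normal distribution function, in analogy with Ehrhard's inequality. This would sharpen the interpolation between states with very different error probabilities.
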